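\documentclass[letterpaper]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\Tc}{\cT_{\mathrm{cvx}}}
\newcommand{\Tr}{\cT_{\mathrm{rnd}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{Hidden Convexity of Guaranteed Reachability\\ Near Sampled States of Fully Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guaranteed reachability set of a control-affine system with unknown dynamics consists of the states reachable under every Lipschitz model that agrees with the sampled local dynamics. Existing methods underapproximate this set. We determine it exactly, near the samples, for fully actuated systems whose inputs can overcome the drift. Although travel time is not concave in the model, its worst case equals the value of a convex program. It also equals the best worst-case expected time of a route drawn at random, with no knowledge of the model. With separate Lipschitz bounds on the drift and the input matrix, these equalities hold for any number of samples near the initial state, on a short horizon that does not depend on the dimension $n$. The bound on the input matrix is in the Frobenius norm; the spectral norm is covered for one sample if the system is planar or its initial actuation is isotropic. With one joint Frobenius bound that the data satisfy strictly, the equalities hold on all horizons, for trajectories confined to a sufficiently densely sampled region. In the short-horizon settings with one sample and fixed conditioning, the guaranteed arrival time can be computed to accuracy $\eps$ in $O(n^2\log(1/\eps))+2^{O(\log^2(1/\eps))}$ arithmetic operations.
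\end{abstract}

\section{Introduction}

A vehicle damaged in flight has to commit to a destination before anyone can identify its new dynamics. Ornik \cite{Orn19} turned this predicament into a mathematical question. Suppose that we know the dynamics at the current state, a bound on how quickly they vary with the state, and nothing else. Which states can be reached under every model compatible with that information? These states form the \textit{guaranteed reachability set (GRS)}. An underapproximation of the GRS can certify a destination, but it cannot tell whether a rejected destination was lost to missing information or to the method.

The method of \cite{Orn19} uses, at each state, only the velocities that all compatible models share. Later work found larger computable sets of such \textit{guaranteed velocities} \cite{ShaOrn22,ShaOrn23}, carried them to manifolds \cite{ShaOrn24}, and designed controllers that follow the resulting trajectories \cite{Menetal24,Shaetal25}. Data from many states have been used to overapproximate the true reachable set \cite{Djeetal20}. Two questions raised in \cite{Orn19} are left open by these papers. The first is to describe the GRS itself, which \cite{Orn19} does for a scalar example. The second is whether samples at many states can be exploited at a reasonable computational cost.

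This paper answers both questions near the sampled states, for fully actuated systems whose inputs can overcome the drift. Let $\cT(y)$ be the minimum time needed to reach $y$, maximized over all compatible models. The GRS is a sublevel set of $\cT$. Our main result is that
\begin{equation}\label{main}
\cT(y)=\text{value of a convex program}
=\min_{\text{random routes}}\ \max_{\text{models}}\ \text{expected travel time}.
\end{equation}
Thus, a planner who draws a route at random does as well, in worst-case expected time, as a planner who is told the true dynamics. We prove the following.
\begin{enumerate}[(i)]
\item With separate Lipschitz bounds on the drift and the input matrix, \eqref{main} holds when the samples and the target lie in a small ball around the initial state (Theorem~\ref{thmlocal}). The radius depends on the conditioning of the data, but not on the dimension or the number of samples. The bound on the input matrix is in the Frobenius norm. The one-sample, spectral-norm formulation of \cite{Orn19} is covered if the system is planar, if its initial actuation is isotropic, or if only its drift is uncertain.
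\item With one joint Frobenius bound that the data satisfy strictly, \eqref{main} holds on every horizon, for trajectories confined to a sufficiently densely sampled region (Theorem~\ref{thmglobal}).
\item In the settings of (i) with one sample and fixed conditioning, $\cT(y)$ is determined to accuracy $\eps$ by a problem of dimension $O(\log(1/\eps))$. It can therefore be computed in time quadratic in the state dimension and quasi-polynomial in $1/\eps$ (Theorem~\ref{thmkrylov}).
\end{enumerate}

Section~\ref{motiv} explains the idea and its precedents, and Section~\ref{probst} states the problem. Section~\ref{times} constructs the convex program and gives a criterion for its exactness. Section~\ref{reachse} verifies the criterion, and Section~\ref{comp} derives the algorithms. The examples in Section~\ref{exa} show what is lost by using guaranteed velocities or a single route, and that \eqref{main} can fail far from the samples. Section~\ref{conc} lists the cases that remain open.

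\textbf{Notation.} We write $\BB^n(x;r)$ for a closed Euclidean ball, $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_i$. The derivative of $\Phi$ with respect to $\theta$ in the direction $d$ is $D_\theta\Phi[d]$.

\section{Motivation and Overview}
\label{motiv}

Guaranteed velocities protect against the worst model at each state separately. The values that are worst at two nearby states, however, need not belong to a single Lipschitz function. An exact description has to retain this coupling, and so it has to optimize over entire models.

The compatible models form a convex set. If the time along each route were concave in the model, then the minimum time would be concave too, and \eqref{main} would follow from a minimax theorem. This is what happens when an adversary lengthens the edges of a network \cite{FulHar77} or chooses a scalar weight for a metric \cite{Butetal04,Benetal10}. In our problem the curvature has the wrong sign. At unit airspeed, a crosswind $s$ makes a unit distance take time $(1-s^2)^{-1/2}$. Winds from the left and from the right both cause delay, while their average causes none. Letting both players randomize restores a minimax equality, as in the surveillance games of \cite{GilVla18,Huetal26}. That equality does not by itself describe the GRS, because a mixture of models might be more harmful than any single model.

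We show that, near the samples, it is not. We first give the model an extra coordinate $v$, which may be thought of as the standard deviation of a mixture. This coordinate uses up part of the Lipschitz bound, and it earns a delay proportional to $v^2$. The enlarged problem is convex in the first and second moments. We then \textit{fold} the extra coordinate away. The Lipschitz slack freed by deleting $v$ suffices to move the model by about $v^2/R$ in a direction that slows the vehicle, where $R$ is the size of the uncertainty. When $R$ is small, this real delay exceeds the artificial one, so the enlargement has not changed the optimal value.

Lifting to second moments is a standard device, and such relaxations are known to be exact for certain quadratic programs \cite{BenTeb96}. Here there are infinitely many coupled quadratic constraints, and exactness comes from the folding step. We also repeatedly use Kirszbraun's theorem \cite{Kir34}: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

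\section{Problem Statement}
\label{probst}

Consider the system
\begin{equation}\label{consys}
\dot x=f(x)+G(x)u,\qquad x(0)=0,\qquad u\in\cU=\BB^n(0;1),
\end{equation}
where $f:\RR^n\to\RR^n$ and $G:\RR^n\to\RR^{n\times n}$. The values of $f$ and $G$ are known on a nonempty compact set $S$ of \textit{sampled states}. The remaining knowledge is of one of three kinds.
\begin{enumerate}[(K1)]
\item We have $0\in S$, $f$ is $L_f$-Lipschitz, and $G$ is $L_G$-Lipschitz in the Frobenius norm.
\item We have $S=\{0\}$, $f$ is $L_f$-Lipschitz, and $G$ is $L_G$-Lipschitz in the spectral norm. Either $n=2$, or $G(0)$ is \textit{isotropic}, i.e., a multiple of an orthogonal matrix.
\item The pair $(f,G)$ is $L$-Lipschitz in the norm $(\|f\|^2+\|G\|_F^2)^{1/2}$.
\end{enumerate}
In the first two cases, put $L=L_f+L_G$. Case (K2) lies within the formulation of \cite{Orn19}, and so does (K1) when $S=\{0\}$ and $L_G=0$. A \textit{model} is any pair of functions $\theta=(\hat f,\hat G)$ that agrees with the data on $S$ and obeys the stated Lipschitz bounds.

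\begin{assumption}\label{ass}
We have $L>0$. There are $\sigma>0$ and $\kappa\geq1$ such that the singular values of $G(s)$ lie in $[\sigma,\kappa\sigma]$ and $\|G(s)^{-1}f(s)\|\leq1-1/\kappa$. This is required for $s=0$ under (K1) and (K2), and for all $s\in S$ under (K3).
\end{assumption}

We measure length in units of $\sigma/L$ and time in units of $1/L$, so that $\sigma=L=1$ from now on. If $\sigma$ is the smallest singular value of $G(0)$, the ball on which the method of \cite{Orn19} operates becomes the unit ball. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\kappa$.

\begin{problem}\label{pro}
Let $R^\theta(T,0)$ be the set of states that model $\theta$ can reach at time $T$ with a measurable input. Determine
\[
R^\cG(T,0)=\bigcap_{\theta}R^\theta(T,0),
\]
where $\theta$ ranges over all models. Determine also the set $R^\cG_\Omega(T,0)$ obtained when trajectories must remain in a given compact set $\Omega$.
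\end{problem}

\section{Guaranteed Travel Times}
\label{times}

Call a pair $\theta=(a,B)\in\RR^n\times\RR^{n\times n}$ \textit{regular} if the singular values of $B$ lie in $[1/2,2\kappa]$ and $\|B^{-1}a\|\leq1-1/(2\kappa)$. If $(a_0,B_0)$ satisfies the bounds in Assumption~\ref{ass} and $\|a-a_0\|+\|B-B_0\|\leq1/(4\kappa)$, then $(a,B)$ is regular. Indeed, $\|B^{-1}\|\leq4/3$, and hence $\|B^{-1}a-B_0^{-1}a_0\|\leq1/(3\kappa)$.

For a regular pair, the time needed for a displacement $w$ is
\[
\Phi(\theta,w)=\min\{t\geq0~|~w\in t(a+B\cU)\}.
\]
This is the metric of Zermelo's navigation problem \cite{Baoetal04}. It is convex and positively homogeneous in $w$. For $w\neq0$, let $u(\theta,w)$ be the unit input satisfying $w=\Phi(\theta,w)(a+Bu(\theta,w))$.

\begin{lemma}\label{gauge}
Let $\theta=(a,B)$ be regular.
\begin{enumerate}[(i)]
\item $\|w\|/(4\kappa)\leq\Phi(\theta,w)\leq4\kappa\|w\|$.
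\item For $\|w\|=1$, the first and second derivatives of $\Phi$ and $u$ in $(\theta,w)$ have norm at most $C_0$, with matrix increments measured in the spectral norm. For $w\neq0$ and $u=u(\theta,w)$,
\begin{equation}\label{deriv}
D_\theta\Phi(\theta,w)[(a',B')]=-\Phi(\theta,w)\,\frac{u^TB^{-1}(a'+B'u)}{1+u^TB^{-1}a}.
\end{equation}
\item For $u\in\RR^n$, the value $\Phi(\theta,a+Bu)$ is at most $1+\kappa(\|u\|^2-1)$ if $\|u\|\geq1$, and at most $1-(1-\|u\|^2)/4$ if $\|u\|\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $a+B\cU$ contains $\BB^n(0;1/(4\kappa))$ and lies in $\BB^n(0;4\kappa)$, which gives (i). Put $z=B^{-1}w$ and $b=B^{-1}a$. Solving $\|z-tb\|=t$ gives
\[
\Phi(\theta,w)=\frac{\sqrt{(z^Tb)^2+(1-\|b\|^2)\|z\|^2}-z^Tb}{1-\|b\|^2}.
\]
For $\|w\|=1$, the vectors $z,b$ and their first two derivatives are bounded in terms of $\kappa$. The radicand and the denominator are bounded below in terms of $\kappa$. Since $u=z/\Phi-b$, the bounds in (ii) follow. To obtain \eqref{deriv}, differentiate $w=\Phi\,(a+Bu)$, multiply by $u^TB^{-1}$, and use $\|u\|=1$.

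For (iii), note that for $t>0$ we have $\Phi(\theta,a+Bu)\leq t$ exactly when $\|u+(1-t)b\|\leq t$. By the triangle inequality, this holds for $t=1+2\kappa(\|u\|-1)$ in the first case and for $t=(1+\|u\|)/2$ in the second. Now use $2(\|u\|-1)\leq\|u\|^2-1$.
\end{proof}

Fix a compact set $\Omega\supseteq S\cup\{0\}$, each point of which is within $1/(6\kappa)$ of a sampled state covered by Assumption~\ref{ass}. Every model is then regular at every point of $\Omega$. Since the models form a convex set, Lemma~\ref{gauge} also applies along the segment between the values of two models at a point.

A \textit{route} to $y$ is a Lipschitz curve $\gamma:[0,1]\to\Omega$ from $0$ to $y$. Define
\[
J(\theta,\gamma)=\int_0^1\Phi(\theta(\gamma(s)),\gamma'(s))\,ds,\qquad
\tau(\theta,y)=\inf_\gamma J(\theta,\gamma),\qquad
\cT(y)=\sup_\theta\tau(\theta,y).
\]
Following $\gamma$ at full speed produces a trajectory of duration $J(\theta,\gamma)$. Conversely, a trajectory in $\Omega$ of duration $t$ traces a route with $J\leq t$. The integrand is continuous and convex in $\gamma'$, so $J(\theta,\cdot)$ is lower semicontinuous under uniform convergence of uniformly Lipschitz routes. Hence $\tau(\theta,y)$ is attained whenever a route exists. Because the system can wait at $0$,
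\begin{equation}\label{sublevel}
R^\cG_\Omega(T,0)=\{y\in\Omega~|~\cT(y)\leq T\}.
\end{equation}
A \textit{random route} is a Borel probability measure $\mu$ on the routes to $y$. We put
\[
J(\theta,\mu)=\int J(\theta,\gamma)\,d\mu(\gamma),\qquad \Tr(y)=\inf_\mu\sup_\theta J(\theta,\mu).
\]

Our construction needs norms that come from inner products, so we first remove the spectral norm from (K2). An orthogonal change of inputs makes $G(0)$ symmetric and positive definite, which we assume under (K2) from now on. Let $\cE$ be the space of multiples of $I$ if $G(0)$ is isotropic. Otherwise $n=2$, and we let $\cE$ be the space of multiples of rotation matrices. On $\cE$, the spectral norm equals $\|\cdot\|_F/\sqrt n$.

\begin{lemma}\label{spectral}
Under (K2), for every model $(\hat f,\hat G)$ there is a model $(\hat f,\tilde G)$ such that $\tilde G$ takes values in $G(0)+\cE$ and $\tilde G(x)\cU\subseteq\hat G(x)\cU$ for all $x\in\Omega$.
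\end{lemma}
\begin{proof}
By Kirszbraun's theorem, it suffices to define $\tilde G$ on $\Omega$. If $G(0)=gI$, take $\tilde G(x)=(g-L_G\|x\|)I$.

Otherwise, identify $\RR^2$ with $\mathbb C$. A real matrix acts as $u\mapsto gu+k\bar u$ and has spectral norm $|g|+|k|$. The space $\cE$ is given by $k=0$. The coefficients of $G(0)$ satisfy $|g_0|-|k_0|\geq1$. For $|g-g_0|\leq1/4$ and $0<|k-k_0|\leq1/4$, set
\[
m=k_0-k,\quad b=\frac{\operatorname{Im}(k_0\bar m)}{|m|},\quad \ell=\sqrt{|g|^2-b^2},\quad \zeta=\frac{g}{\ell+ib},\quad \Pi(g,k)=g-|m|\zeta .
\]
Set also $\Pi(g,k_0)=g$. Since $|g|\geq|k_0|+3/4$, we have $\ell\geq3/4$ and $\ell^2\geq|k_0|^2-b^2$. Write $\zeta=e^{i\omega}$.

For fixed $k$, differentiating $g=(\ell+ib)\zeta$ and $\Pi=(\ell-|m|+ib)\zeta$ gives
\[
\bar\zeta\,dg=(d\ell-b\,d\omega)+i\ell\,d\omega,\qquad
\bar\zeta\,d\Pi=(d\ell-b\,d\omega)+i(\ell-|m|)\,d\omega .
\]
Thus $\Pi$ is $1$-Lipschitz in $g$. For fixed $g$, the angle $\omega=\arg g-\arcsin(b/|g|)$ depends only on $\arg m$, and its derivative has modulus $\sqrt{|k_0|^2-b^2}/\ell\leq1$. In polar coordinates, this shows that $m\mapsto|m|\zeta$ is $1$-Lipschitz. Hence the map sending the matrix $B=(g,k)$ to $\tilde B=(\Pi(g,k),k_0)$ is $1$-Lipschitz in the spectral norm. It fixes $G(0)$. Let $\tilde G$ be its composition with $\hat G$.

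It remains to show $\tilde B\cU\subseteq B\cU$ when $m\neq0$. Choose a unit $\xi$ with $\xi^2=m\bar\zeta/|m|$. Direct substitution gives
\[
(\tilde B-B)\xi=0,\qquad(\tilde B-B)(i\xi)=-2|m|\,i\zeta\xi,\qquad B(i\xi)=t\,i\zeta\xi,
\]
where $t=\ell-\operatorname{Re}(k_0\bar m)/|m|+|m|\geq|m|$. In the input basis $(\xi,i\xi)$, therefore, $\tilde B=B\operatorname{diag}(1,1-2|m|/t)$, and the last factor has norm $1$.
\end{proof}

Under (K2) we henceforth keep only the models with $\hat G\in G(0)+\cE$. By Lemma~\ref{spectral}, this changes neither $\cT$ nor $\sup_\theta J(\theta,\mu)$.

In every case, a model now consists of \textit{blocks} $\theta_i$, each of which is an $L_i$-Lipschitz map into an affine subspace $E_i$ of a Euclidean space. Under (K1) and (K2) the blocks are $\theta_1=\hat f$ and $\theta_2=\hat G$, with the matrix norms $\|\cdot\|_F$ and $\|\cdot\|_F/\sqrt n$, respectively. Under (K3) the pair is a single block. We denote these norms by $|\cdot|$ and put $|\theta|^2=\sum_i|\theta_i|^2$. They dominate the spectral norm on differences of model values, so the bounds in Lemma~\ref{gauge}(ii) remain valid. By Kirszbraun's theorem, we may regard models as functions on $\Omega$.

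A \textit{lifted model} $\lambda=(\theta,v)$ consists of a model $\theta$ and functions $v_i:\Omega\to[0,\infty)$ that vanish on $S$ and satisfy
\begin{equation}\label{lift}
|\theta_i(x)-\theta_i(x')|^2+(v_i(x)-v_i(x'))^2\leq L_i^2\|x-x'\|^2\qquad\text{for all }x,x'\in\Omega .
\end{equation}
Fix $\Lambda=\max(C_0,C_1)$, where $C_1$ is the constant in the pointwise estimate \eqref{pointwise} below. That constant depends only on $\kappa$, and until then we use only $\Lambda\geq C_0$. Define
\[
\tilde\Phi(\lambda,w)=\Phi(\theta,w)+2\Lambda|v|^2\|w\|,\qquad |v|^2=\sum_iv_i^2 ,
\]
and obtain $\tilde J$ from $\tilde\Phi$ as $J$ was obtained from $\Phi$. The program in \eqref{main} is
\begin{equation}\label{program}
\Tc(y)=\sup_\lambda\ \inf_\gamma\ \tilde J(\lambda,\gamma).
\end{equation}

\begin{lemma}\label{convex}
In the coordinates $(\theta,q)$, where $q_i=|\theta_i|^2+v_i^2$, the lifted models form a convex set. On that set, $\tilde\Phi(\lambda(x),w)+\Lambda|\theta(x)|^2\|w\|$ is concave for every $x$ and $w$. In particular, \eqref{program} maximizes a concave function over a convex set.
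\end{lemma}
\begin{proof}
Drop the block index and mark values at $x'$ by primes. The condition
\[
\begin{pmatrix}q&z\\ z&q'\end{pmatrix}\succeq
\begin{pmatrix}|\theta|^2&\langle\theta,\theta'\rangle\\ \langle\theta,\theta'\rangle&|\theta'|^2\end{pmatrix}
\]
is convex in $(\theta,\theta',q,q',z)$, as one sees by testing it on a fixed vector. The largest $z$ that it permits is $\langle\theta,\theta'\rangle+vv'$. The left side of \eqref{lift} is thus the minimum of $q+q'-2z$ subject to this condition, and so it is convex. The function in the statement equals $\Phi(\theta,w)-\Lambda|\theta|^2\|w\|+2\Lambda\|w\|\sum_iq_i$, which is concave by Lemma~\ref{gauge}(ii).
\end{proof}

The next lemma is the folding step. It moves a lifted model toward a reference map $Y$, and leaves it unchanged wherever $v=0$.

\begin{lemma}\label{fold}
Let $E$ be a Euclidean affine space, $0<\eta\leq1$, and $R>0$. Let $(\theta,v):\Omega\to E\times[0,R]$ be $\ell$-Lipschitz, let $Y:\Omega\to E$ be $(1-\eta)\ell$-Lipschitz, and suppose $|Y-\theta|\leq R$. Then
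\[
\bar\theta=\theta+\frac{\eta v^2}{4R^2}\,(Y-\theta)
\]
is $\ell$-Lipschitz.
\end{lemma}
\begin{proof}
The case $\ell=0$ is trivial. Otherwise, fix $x\neq x'$ and interpolate linearly between the two values of $(\theta,v,Y)$ over an interval of length $\ell\|x-x'\|$. Along this segment, the bounds $0\leq v\leq R$ and $|Y-\theta|\leq R$ persist, and we have $|\dot\theta|^2+\dot v^2\leq1$ and $|\dot Y|\leq1-\eta$.

Put $t=\eta v^2/(4R^2)\leq1/4$ and $b=\eta v/(2R)$. Then $\eta t=b^2$ and $R|\dot t|=b|\dot v|$. Differentiating $\bar\theta=(1-t)\theta+tY$ gives
\[
|\dot{\bar\theta}|\leq(1-t)\Big(1-\frac{\dot v^2}{2}\Big)+t(1-\eta)+b|\dot v|
\leq1-\frac38\dot v^2-b^2+b|\dot v|\leq1,
\]
because $b|\dot v|\leq b^2+\dot v^2/4$. Integration proves the claim.
\end{proof}

We can now state the exactness criterion. For a function $\psi(x,w)$ and a random route $\mu$, write
\[
I_\mu[\psi]=\int\!\!\int_0^1\psi(\gamma(s),\gamma'(s))\,\|\gamma'(s)\|\,ds\,d\mu(\gamma).
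\]

\begin{proposition}\label{exact}
Let $\Gamma$ be a nonempty, uniformly Lipschitz family of routes to $y$, closed under uniform limits, such that $\inf_\Gamma J(\theta,\cdot)=\tau(\theta,y)$ for every model. Let $\eta\in(0,1]$ and $R,\beta>0$ satisfy $\eta\beta\geq12\Lambda R^2$, and let $Y_i:\Omega\to E_i$ be $(1-\eta)L_i$-Lipschitz. Suppose that every block of every lifted model satisfies $v_i\leq R$ and $|Y_i-\theta_i|\leq R$ on $\Omega$, and that
\begin{equation}\label{slow}
D_{\theta_i}\Phi(\theta(x),w)[Y_i(x)-\theta_i(x)]\geq\beta\|w\|
\end{equation}
at $(x,w)=(\gamma(s),\gamma'(s))$, for all $\gamma\in\Gamma$ and almost all $s$. Then $\cT(y)=\Tc(y)=\Tr(y)$.

Moreover, there are a model $\theta^*$ attaining $\cT(y)$ and a random route $\mu^*$ attaining $\Tr(y)$ such that every lifted model satisfies
\begin{equation}\label{growth}
J(\theta,\mu^*)+\Lambda\,I_{\mu^*}\big[\,|\theta-\theta^*|^2+|v|^2\,\big]\leq\cT(y).
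\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{fold} to each block of a lifted model $\lambda$. The result $\bar\theta$ obeys the Lipschitz bounds and agrees with $\theta$ on $S$, so it is a model. Since $|\bar\theta-\theta|\leq|v|$, Taylor's theorem and \eqref{slow} give
\[
\Phi(\bar\theta,w)\geq\Phi(\theta,w)+\Big(\frac{\eta\beta}{4R^2}-C_0\Big)|v|^2\|w\|\geq\tilde\Phi(\lambda,w)
\]
along every route in $\Gamma$. Every model is also a lifted model with $v=0$. Therefore
\[
\cT(y)\leq\Tc(y)\leq\sup_\lambda\inf_{\gamma\in\Gamma}\tilde J(\lambda,\gamma)\leq\sup_{\bar\theta}\inf_{\gamma\in\Gamma}J(\bar\theta,\gamma)=\cT(y).
\]

The family $\Gamma$ is compact, so its probability measures form a weakly compact convex set. The function $\tilde J(\lambda,\mu)$ is affine and lower semicontinuous in $\mu$. It is concave in $(\theta,q)$ and continuous in the uniform norm. Under these conditions, Sion's theorem \cite{Sio58} gives $\min_\mu\sup_\lambda\tilde J=\sup_\lambda\min_\mu\tilde J$. Hence some $\mu^*$ satisfies $\tilde J(\lambda,\mu^*)\leq\cT(y)$ for all $\lambda$. As $J(\theta,\mu)\geq\tau(\theta,y)$ for all $\theta$ and $\mu$, it follows that $\Tr(y)=\cT(y)$ and that $\mu^*$ attains this value.

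The models form a compact set in the uniform norm, and $\tau(\cdot,y)$ is an infimum of continuous functions. It therefore has a maximizer $\theta^*$. Then $\lambda^*=(\theta^*,0)$ satisfies $\tilde J(\lambda^*,\mu^*)=\cT(y)$. For $0<t<1$, let $\lambda_t=(1-t)\lambda^*+t\lambda$ in the coordinates $(\theta,q)$. Lemma~\ref{convex} gives
\[
\cT(y)\geq\tilde J(\lambda_t,\mu^*)\geq(1-t)\cT(y)+t\tilde J(\lambda,\mu^*)+t(1-t)\Lambda I_{\mu^*}[|\theta-\theta^*|^2].
\]
Subtracting $(1-t)\cT(y)$, dividing by $t$, and letting $t\to0$ yields \eqref{growth}.
\end{proof}

\section{Reachable Set}
\label{reachse}

To apply Proposition~\ref{exact}, we need a direction in each block that slows all relevant routes at once. On a short horizon such a direction exists, because optimal routes are nearly straight.

\begin{theorem}\label{thmlocal}
There is $r>0$, depending only on $\kappa$, with the following property. Suppose that Assumption~\ref{ass} and either (K1) or (K2) hold, and that $S\subseteq\Omega=\BB^n(0;r)$. Then the conclusions of Proposition~\ref{exact} hold whenever $\|y\|\leq r/2$. Consequently, for $0\leq T\leq r/(8\kappa)$,
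\begin{equation}\label{grs}
\begin{split}
R^\cG(T,0)&=\{y\in\Omega~|~\Tc(y)\leq T\}\\
&=\{y\in\Omega~|~\text{some random route $\mu$ to $y$ has }J(\theta,\mu)\leq T\text{ for every model }\theta\}.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
The case $y=0$ is trivial, so let $0<\|y\|\leq r/2$. We take $r\leq1/(6\kappa)$ and decrease it finitely many times. Put $\theta^\circ=(f(0),G(0))$.

\textit{Routes.} Let $\Gamma$ consist of the Lipschitz curves from $0$ to $y$ with $\|\gamma'-y\|\leq C_2r\|y\|$ almost everywhere, where $C_2$ is chosen below. If $C_2r\leq1/2$, these curves lie in $\Omega$.

Given a model $\theta$, compose it with the projection onto $\Omega$ and mollify. This produces smooth pairs $\theta^k=(f^k,G^k)$ on $\RR^n$ that converge to $\theta$ uniformly on $\Omega$. They have the same Lipschitz bounds, and they satisfy $\|f^k-f(0)\|+\|G^k-G(0)\|\leq r$ everywhere. Each of them has a time-optimal trajectory $x(\cdot)$ to $y$ in $\RR^n$, of duration $t^*\leq4\kappa\|y\|\leq2\kappa r$.

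By Pontryagin's maximum principle \cite{BrePic07}, the optimal input is $u=(G^k)^Tp/\|(G^k)^Tp\|$, where $\|p(0)\|=1$ and $\dot p=-D_x(f^k+G^ku)^Tp$. Since $\|\dot p\|\leq\|p\|$, we have $\|p(t)-p(0)\|\leq Cr$. It follows that $u$, and then $\dot x$, varies by at most $Cr$. The curve $\gamma(s)=x(st^*)$ has mean derivative $y$, so $\|\gamma'-y\|\leq Crt^*\leq C_2r\|y\|$ for a suitable $C_2$. Thus $\Gamma$ contains an optimal route for $\theta^k$. By Lemma~\ref{gauge}, $J(\theta^k,\gamma)/J(\theta,\gamma)\to1$ uniformly over all routes to $y$. Hence $\inf_\Gamma J(\theta,\cdot)=\tau(\theta,y)$.

\textit{Slowing directions.} Let $u=u(\theta^\circ,y)$ and $p=G(0)^{-T}u$, so that $\|p\|\geq1/\kappa$. Take $d_1=-p/\|p\|$. Take $d_2=-pu^T/\|p\|$ under (K1), and $d_2=-I\in\cE$ under (K2), where $u^TG(0)^{-1}u\geq1/\kappa$. These are unit vectors in their blocks. Formula \eqref{deriv} gives $D_{\theta_i}\Phi(\theta^\circ,y)[d_i]\geq\|y\|/(8\kappa^2)$.

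Every lifted model has $|\theta_i-\theta_i^\circ|\leq r$ and $v_i\leq r$ on $\Omega$. For small $r$, Lemma~\ref{gauge}(ii) therefore yields
\[
D_{\theta_i}\Phi(\theta(x),w)[d_i]\geq\frac{\|w\|}{9\kappa^2}\qquad\text{whenever }\|w-y\|\leq C_2r\|y\|.
\]
Set $A=9\kappa^2(C_0+1)$ and use the constant maps $Y_i=\theta_i^\circ+Ard_i$. The left side of \eqref{slow} is at least $((C_0+1)r-C_0r)\|w\|$. We may thus take $\eta=1$, $\beta=r$, and $R=(A+1)r$. The remaining hypothesis of Proposition~\ref{exact} holds once $12\Lambda(A+1)^2r\leq1$.

\textit{The GRS.} Speeds in $\Omega$ are at most $4\kappa$. For $T\leq r/(8\kappa)$, no trajectory leaves $\BB^n(0;r/2)$, so $R^\cG(T,0)=R^\cG_\Omega(T,0)$. By Lemma~\ref{gauge}(i), the other two sets in \eqref{grs} also lie in that ball. Now \eqref{grs} follows from \eqref{sublevel}.
\end{proof}

In the original units, the radius of $\Omega$ is $r\sigma/L$ and the horizon is $r/(8\kappa L)$. On longer horizons, routes can pass through a state in opposite directions, and a change of drift that slows one of them helps the other. A joint Lipschitz bound removes this difficulty, since it lets us spend all the slack on shrinking the whole velocity set.

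\begin{theorem}\label{thmglobal}
There is $c>0$, depending only on $\kappa$, with the following property. Suppose that Assumption~\ref{ass} and (K3) hold, and that the data on $S$ are $(1-\eta)$-Lipschitz for some $\eta\in(0,1]$. Let $\Omega\supseteq S\cup\{0\}$ be any compact set whose points are all within $c\eta/n$ of $S$. Then the conclusions of Proposition~\ref{exact} hold for every $y$ to which there is a route. Consequently, \eqref{grs} holds for all $T\geq0$, with $R^\cG_\Omega(T,0)$ on its left side.
\end{theorem}
\begin{proof}
Put $\delta=c\eta/n$, with $c\leq1/(6\kappa)$. If some route to $y$ has length $\ell$, then by Lemma~\ref{gauge}(i) every optimal route has length at most $16\kappa^2\ell$. We may therefore let $\Gamma$ consist of the $16\kappa^2\ell$-Lipschitz routes to $y$.

Extend the data to a $(1-\eta)$-Lipschitz map $\theta^\circ$. Every lifted model has $v\leq\delta$, $|\theta-\theta^\circ|\leq2\delta$, and $|\theta|\leq3\kappa\sqrt n$ on $\Omega$. Set $A=4\kappa(2C_0+1)$, require $Ac\leq1$, and take $Y=(1-A\delta)\theta^\circ$. This map is $(1-\eta)$-Lipschitz, and
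\[
Y-\theta=-A\delta\,\theta+(1-A\delta)(\theta^\circ-\theta).
\]
Formula \eqref{deriv} gives $D_\theta\Phi(\theta,w)[-\theta]=\Phi(\theta,w)\geq\|w\|/(4\kappa)$. Hence \eqref{slow} holds for all $w$ with $\beta=\delta$. We may take $R=(3\kappa A+2)\sqrt n\,\delta$. The condition $\eta\beta\geq12\Lambda R^2$ then reads $12\Lambda(3\kappa A+2)^2c\leq1$. Proposition~\ref{exact} and \eqref{sublevel} complete the proof.
\end{proof}

Theorem~\ref{thmglobal} places no restriction on the size or shape of $\Omega$. For instance, $\Omega$ may be a union of thin tubes around previously observed trajectories.

\begin{remark}
A random route is drawn once, before the motion starts. It is followed with the input $u(\theta(\gamma(s)),\gamma'(s))$, which involves only the local dynamics at the current state. These are the quantities that the method of \cite{Ornetal20} estimates online; we do not analyze the estimation error here. The target is reached on every draw, while the deadline in \eqref{grs} is met in expectation.
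\end{remark}

\section{Computation}
\label{comp}

We count arithmetic operations on real numbers, including comparisons and square roots, and take $0<\eps<1/2$. Computing $\cT(y)$ to within $\eps$ decides membership in the GRS up to a tolerance $\eps$ in the deadline. We first show that many samples can be handled at polynomial cost in any fixed dimension.

\begin{proposition}\label{algo}
In the setting of Theorem~\ref{thmlocal} with $\|y\|\leq r/2$, or of Theorem~\ref{thmglobal} with $y\in\Omega$, suppose that $\Omega=\BB^n(0;\varrho)$ and that $S$ has $N$ points. Suppose that the data in each block are $(1-\eta)L_i$-Lipschitz for a given $\eta\in(0,1]$. Then $\cT(y)$ can be computed to within $\eps$ in a number of operations polynomial in $N$, $(C(1+\varrho)/\eps)^n$, and $\log(1/\eta)$.
\end{proposition}
\begin{proof}
Let $\alpha=c\eps/(1+\varrho)$ for a small $c$, and let $h=\alpha^2$. A cubic lattice provides an $h/2$-net of $\Omega$ with at most $(C(1+\varrho)/h)^n$ points. Starting from $S$, add each point of this net whose distance from those already chosen is at least $h/2$. The result is an $h$-net $X\supseteq S$. Choose $o,y'\in X$ within $h$ of $0$ and $y$.

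Join $x\in X$ to $x'\in X$ when $\|x-x'\|\leq3\alpha$, by an edge of length $\tilde\Phi(\lambda(x),x'-x)$. Let $d(\lambda)$ be the distance from $o$ to $y'$ in this graph. We claim that every lifted model satisfies
\begin{equation}\label{disc}
\big|d(\lambda)-\inf_\gamma\tilde J(\lambda,\gamma)\big|\leq C(1+\varrho)\alpha .
\end{equation}
Indeed, $\tilde\Phi(\lambda(x),w)$ lies between $c\|w\|$ and $C\|w\|$, is sublinear in $w$, and is $C\|w\|$-Lipschitz in $x$. An optimal route thus has length at most $C\varrho$. Cut it into at most $C(1+\varrho)/\alpha$ arcs of length at most $\alpha$. On each arc, freeze $x$, apply Jensen's inequality, and move the endpoints to $X$. The error is at most $C\alpha^2$ per arc, which proves the upper bound on $d(\lambda)$. Conversely, the polygon along a shortest graph path, joined to $0$ and $y$, has cost at most $(1+C\alpha)d(\lambda)+Ch$. This proves \eqref{disc}.

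Values on $X$ that match the data and satisfy \eqref{lift} extend to a lifted model: apply Kirszbraun's theorem, then replace each $v_i$ by its absolute value. It therefore suffices to maximize $d$ over these finitely many values. By Lemma~\ref{convex}, this is a convex problem in the coordinates $(\theta,q)$.

Discard blocks with $L_i=0$. In each remaining block, subtract one sampled value from $\theta_i$ and divide $\theta_i$ and $v_i$ by $L_i$. This is an affine change of $(\theta,q)$, after which every feasible variable is bounded by $C(1+\varrho)^2$. Now take a $(1-\eta)$-Lipschitz extension of the data, and put $v_i=\eta h/4$ on $X\setminus S$. For each pair not contained in $S$, the square root of \eqref{lift} holds with slack $\eta h/4$. The feasible set thus contains a ball of radius $c(\eta h)^2/(1+\varrho)$.

For a convex body in $\RR^m$ with outer and inner radii $R_1$ and $R_0$, and a concave objective with range at most $\Delta$, the ellipsoid method reaches accuracy $\eps$ in $O(m^2\log(2+R_1\Delta/(R_0\eps)))$ steps \cite{BenNem01}. Each step takes $O(m^2)$ operations and requires a separating hyperplane or a supergradient. Here $m\leq|X|(n^2+n+2)$ and $\Delta\leq C(1+\varrho)$. If $q_i\leq|\theta_i|^2$ at an unsampled point, the gradient of that constraint gives a cut. Otherwise, the constraints \eqref{lift} are smooth and convex, and the gradient of any violated one gives a cut. At a feasible point, a shortest path gives the value and a supergradient of $d$. The claimed bound follows.
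\end{proof}

The cost in Proposition~\ref{algo} is exponential in $n$. For a single sample, the quadratic term in \eqref{growth} removes this dependence. Write $f_0=f(0)$ and $G_0=G(0)$, and define the Krylov spaces
\[
K_j=\operatorname{span}\{(G_0G_0^T)^kf_0,\ (G_0G_0^T)^ky~|~0\leq k\leq j\},\qquad U_j=G_0^TK_j .
\]
Let $P_j$ and $Q_j$ be the orthogonal projections onto $K_j$ and $U_j$. Let $G_j:U_j\to K_j$ be the restriction of $P_jG_0$, so that $P_jG_0=G_jQ_j$. Then $G_jG_j^T$ is the compression of $G_0G_0^T$ to $K_j$, and $G_j^{-1}f_0=Q_jG_0^{-1}f_0$. The sample $(f_0,G_j)$ therefore satisfies Assumption~\ref{ass} with the same $\kappa$. Let $\cT_j$ be the guaranteed time to $y$ for this sample, with state space $K_j$, input space $U_j$, and the same $L_f$ and $L_G$. We call this the problem of \textit{level} $j$. Its dimension is at most $2j+2$.

\begin{theorem}\label{thmkrylov}
In the setting of Theorem~\ref{thmlocal}, let $S=\{0\}$ and $0<\|y\|\leq r/2$. Under (K1),
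\[
0\leq\cT(y)-\cT_j\leq e^{-cj}\,\cT(y)\qquad\text{for all }j\geq0 .
\]
Under (K2) with $G_0$ isotropic, $\cT(y)=\cT_0$. Under either (K1) or (K2), $\cT(y)$ can be computed to within $\eps$ in
\[
O(n^2\log(1/\eps))+2^{O(\log^2(1/\eps))}
\]
operations, with implied constants depending only on $\kappa$.
\end{theorem}
\begin{proof}
Assume (K1). Let $\theta^{(j)}=(f^{(j)},G^{(j)})$ and $\mu_j$ be the optimal model and random route given by Theorem~\ref{thmlocal} at level $j$. For $j\geq1$, put
\[
\psi_j(x,w)=\|(I-Q_{j-1})\,u(\theta^{(j)}(x),w)\|^2 .
\]
This function measures how much of the optimal input lies in the newest directions. We bound $I_{\mu_j}[\psi_j]$ from above by the gain $\cT_j-\cT_{j-1}$, and from below by the remaining error, up to constants.

\textit{Step 1: the gain.} Extend $\theta^{(j-1)}$ to a model $\hat\theta$ of level $j$ by
\[
\hat f(x)=f^{(j-1)}(P_{j-1}x),\qquad\hat G(x)=G_j+\big(G^{(j-1)}(P_{j-1}x)-G_{j-1}\big)Q_{j-1}.
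\]
Then
\[
P_{j-1}(\hat f(x)+\hat G(x)u)=f^{(j-1)}(P_{j-1}x)+G^{(j-1)}(P_{j-1}x)Q_{j-1}u,
\]
so trajectories project to trajectories. The same construction extends a model of any level to $\RR^n$, which proves $\cT_j\leq\cT(y)$ for all $j$.

With $\hat u=u(\hat\theta(x),w)$, the last display and Lemma~\ref{gauge}(i) and (iii) give
\[
\Phi\big(\theta^{(j-1)}(P_{j-1}x),P_{j-1}w\big)\leq\Phi(\hat\theta(x),w)-c\|(I-Q_{j-1})\hat u\|^2\|w\|.
\]
Integrate over the routes with respect to $\mu_j$. The projected routes lead to $y$, so the left side has integral at least $\cT_{j-1}$. Applying \eqref{growth} at level $j$ to $\hat\theta$, we obtain
\[
I_{\mu_j}\big[c\|(I-Q_{j-1})\hat u\|^2+\Lambda|\hat\theta-\theta^{(j)}|^2\big]\leq\cT_j-\cT_{j-1}.
\]
Since $u(\theta,w)$ is $C_0$-Lipschitz in $\theta$, it follows that
\begin{equation}\label{gain}
I_{\mu_j}[\psi_j]\leq C(\cT_j-\cT_{j-1}).
\end{equation}

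\textit{Step 2: the remaining error.} Let $\theta=(f,G)$ be any model on $\RR^n$, and put $B=G-G_0$. On $K_j\cap\Omega$, define
\[
\theta'=(P_jf,\ G_j+P_jBQ_j),\qquad v_1=\|f-P_jf\|,\qquad v_2=\|B-P_jBQ_j\|_F .
\]
By the Pythagorean theorem, $(\theta',v)$ is a lifted model of level $j$. Fix $x\in K_j\cap\Omega$ and $0\neq w\in K_j$, and evaluate all functions at $x$. Let $u=u(\theta',w)\in U_j$ and $z=(I-P_j)(f+Gu)$. Then
\[
w/\Phi(\theta',w)=P_j(f+Gu)=f+G(u-G^{-1}z).
\]
Because $G_0U_{j-1}\subseteq K_j$, we have $\|z\|\leq v_1+v_2+\kappa\|(I-Q_{j-1})u\|$.

The matrix $\tilde G=G_0+P_jBQ_j$ has $\|\tilde G^{-1}\|\leq2$. It agrees with $G_0$ on $U_j^\perp$, and so it maps $U_j^\perp$ onto $K_j^\perp$. Hence $\tilde G^{-1}z$ is orthogonal to $u$. Since $\|G^{-1}-\tilde G^{-1}\|\leq4v_2$, we get
\[
\|u-G^{-1}z\|^2\leq1+8v_2\|z\|+4\|z\|^2 .
\]
Lemma~\ref{gauge}(iii) and the Lipschitz continuity of $u(\cdot,w)$ now give
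\begin{equation}\label{pointwise}
\Phi(\theta,w)\leq\Phi(\theta',w)+C_1\big(|v|^2+|\theta'-\theta^{(j)}|^2+\psi_j\big)\|w\| .
\end{equation}
The constant $C_1$ comes only from Lemma~\ref{gauge} and the estimates in this step, so it does not depend on $\Lambda$ or $r$. Integrate with respect to $\mu_j$ and apply \eqref{growth} to $(\theta',v)$, using $\Lambda\geq C_1$. The result is
\[
\tau(\theta,y)\leq J(\theta,\mu_j)\leq\cT_j+C_1I_{\mu_j}[\psi_j].
\]

\textit{Step 3: iteration.} Maximizing over $\theta$ and using \eqref{gain} gives $\cT(y)-\cT_j\leq C(\cT_j-\cT_{j-1})$. As in the hole-filling argument of elliptic regularity theory \cite{Wid71}, we rearrange this as
\[
\cT(y)-\cT_j\leq\frac{C}{C+1}\big(\cT(y)-\cT_{j-1}\big),
\]
which proves the geometric decay.

In the isotropic case of (K2), $K_0=U_0$ and the input matrices have the form $g(x)I$. A model of level $0$ extends to $\RR^n$ by composing $f$ and $g$ with $P_0$, so $\cT_0\leq\cT(y)$. For the converse, repeat Step 2 at level $0$ with $\theta'=(P_0f,gI)$, $v_2=0$, and $\tilde G=G$. Now $z=f-P_0f$, so $\Phi(\theta,w)\leq\Phi(\theta',w)+C_1v_1^2\|w\|$. Then \eqref{growth} gives $\cT(y)\leq\cT_0$.

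Finally, under (K1) take $j=O(\log(1/\eps))$. Orthonormal bases of $K_j$ and $U_j$, and the reduced data, can be computed in $O(n^2j)$ operations. Proposition~\ref{algo}, with $N=\eta=1$, then takes $(C/\eps)^{O(j)}$ operations. Under (K2), we apply it in dimension at most two.
\end{proof}

\section{Examples}
\label{exa}

\subsection{Two Samples}

With just two samples, guaranteed velocities can overestimate the delay caused by uncertainty by a fixed fraction, however short the horizon. Consider (K1) with $n=2$, $G=I$, $L_G=0$, and $L_f=1$. For small $\ell$, let $y=\ell e_1$, $S=\{0,y\}$, $f(0)=0$, and $f(y)=\frac45\ell e_2$.

On the straight route, parametrized by $t\in[0,\ell]$, every model has $\int(f_2')^2\geq\frac{16}{25}\ell$ and hence $\int(f_1')^2\leq\frac9{25}\ell$. Its travel time is $\ell-\int f_1+O(\ell^3)$, and $-\int f_1=\int(t-\ell/2)f_1'$. The Cauchy--Schwarz inequality gives
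\[
\cT(y)\leq\ell+\frac{3}{5\sqrt{12}}\,\ell^2+O(\ell^3),\qquad\frac{3}{5\sqrt{12}}<0.174 .
\]

The possible drifts at $x$ form the set $\BB^2(0;\|x\|)\cap\BB^2(f(y);\|x-y\|)$, which always meets the segment $[0,f(y)]$. A guaranteed velocity therefore has norm at most $1+\ell$ and first component at most $1$. If a trajectory with guaranteed velocities reaches $y$ by time $\ell+\ell^2$, it thus stays within $O(\ell^{3/2})$ of the straight route. Where $|2x_1-\ell|<\frac45\ell$, the drift at a crossing of the two boundary circles gives, by Heron's formula,
\[
\dot x_1\leq1-\tfrac38\sqrt{(4\ell/5)^2-(2x_1-\ell)^2}+o(\ell).
\]
Integrating in $x_1$ shows that its duration is at least $\ell+\frac{3\pi}{50}\ell^2-o(\ell^2)$, and $3\pi/50>0.188$.

\subsection{Two Corridors}

Random routes cannot be replaced by single routes in Theorem~\ref{thmglobal}. Consider (K3) with $n=2$, and put
\[
\theta^\circ=(0,I),\qquad d=-(e_1,e_1e_1^T)/\sqrt2,\qquad d'=(e_2,0).
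\]
The pairs $d$ and $d'$ are orthonormal. Let $S=[0,1]\times\{\pm3\delta\}$, with data $\theta^\circ\pm2\delta d'$. Let $\Omega$ be the union of $S$ and the boundary of $[0,1]\times[-\delta,\delta]$, and let $y=e_1$. For small $\delta$, Theorem~\ref{thmglobal} applies with $\kappa=2$ and $\eta=1/3$. By \eqref{deriv},
\[
\Phi(\theta^\circ+\delta z,e_1)=1+\sqrt2\,\delta\langle d,z\rangle+O(\delta^2).
\]

A single route must traverse one of the two corridors, say the upper one. Some model has the value $\theta^\circ+\delta(\sqrt{15}\,d+3d')/2$ all along that corridor, because this value is at distances $2\delta$ and $4\delta$ from the two sampled values. Counting the vertical pieces, the worst-case time of the route is at least $1+(2+\sqrt{15/2})\delta-O(\delta^2)$.

Now choose the corridor by a fair coin. At a given $x_1$, write the values of a model on the two corridors as $\theta^\circ+\delta z_\pm$. Then $|z_\pm\mp2d'|\leq2$ and $|z_+-z_-|\leq2$. The two vectors $(\langle d,z_\pm\rangle,\,2\mp\langle d',z_\pm\rangle)$ have norm at most $2$. The second coordinate of their average is at least $1$, so its first coordinate is at most $\sqrt3$. The expected time is therefore at most $1+(2+\sqrt6)\delta+O(\delta^2)$ under every model, which is better than any single route for small $\delta$.

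\subsection{A Distant Target}

Some restriction on the distance from the samples is necessary. Let $S=\{0\}$, $f(0)=0$, $L_f=1$, $L_G=0$, $G=\operatorname{diag}(100,1)$, and $y=2e_1$. Every model can reach each point $se_2$ with $|s|\leq1/2$ by time $1$. From there, apply $u=e_1$. In $[0,2]\times[-1,1]$ we have $\dot x_1\geq97$ and $|\dot x_2|\leq3$. The trajectory thus crosses the line $x_1=2$ at a height within $6/97$ of $s$, and this height is continuous in $s$. By the intermediate value theorem, $y\in R^\cG(2,0)$.

On the other hand, the drifts $\pm\|x\|e_2$ force $\pm\dot x_2>0$ wherever $\|x\|>1$. No curve from $0$ to $y$ can be followed under both of them. Every random route therefore has infinite expected time under one of these two models, although $y$ is guaranteed to be reachable.

\section{Conclusions and Future Work}
\label{conc}

Under the hypotheses of Theorems~\ref{thmlocal} and~\ref{thmglobal}, the GRS can be determined without passing through guaranteed velocities. Each state within the range of those theorems has one of two certificates: a single model that cannot reach it in time, or a random route whose expected time meets the deadline under all models. For one sample, the guaranteed arrival time can be computed at a cost quadratic in the dimension.

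These results do not solve Problem~\ref{pro} in full. They leave out drifts that the inputs cannot overcome. They also leave out the spectral norm with $L_G>0$ when there are several samples, or when $n\geq3$ and $G(0)$ is not isotropic. The obstacle there is that Lemma~\ref{fold} and the lifting rely on an inner product, and we have no analogue of Lemma~\ref{spectral}. We have not optimized the constants, and the operation counts do not establish that the method is fast enough for use in real time. Finally, we do not know whether randomization is needed for a single sample. Far from the samples, the last example shows that an exact description must let the route depend on the model.

\end{document}
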